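# Stochastic heavy ball with short-memory step sizes: a tight trade-off between interpolation and noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic heavy ball (SHB) with the Polyak step size (PS) or Armijo line search (ALS) has two kinds of guarantees on smooth convex problems. The standard rules have rate $O(1/T)$ under interpolation, but otherwise leave an error proportional to the noise level $\sigma^2$. The diminishing rules converge exactly, but give up the fast rate. We prove that this choice is unavoidable.

Let the step size be any function of the last $m$ sampled losses along their gradient directions, bounded by a constant multiple of the Polyak step. For smoothness $L$ and initial distance $R$, the worst-case errors with and without interpolation then have product
$$\Omega\Big(\frac{LR^2}{T}\min\Big\{\sigma^2,\frac{LR^2}{m}\Big\}\Big).$$
This holds with bounded noise, known problem constants, any momentum bounded away from one, and any prescribed averaging. It is tight when $m\le LR^2/\sigma^2\le T$. The step-size ratio in the known error neighborhood is likewise necessary. Finally, a method that must handle both regimes loses a factor $(T/m)^{1/4}$, which we match up to a logarithm. Optimality in both regimes therefore requires memory proportional to the length of the run.

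## 1 Introduction

This paper concerns the minimization of an expected loss
$$F(\theta)=\mathbb E_{x\sim p_x}f(\theta;x)\tag{1}$$
from i.i.d. samples $x_0,x_1,\dots$ by the SHB iteration
$$\theta_{k+1}=\theta_k-\gamma_k\nabla f(\theta_k;x_k)+\beta_k(\theta_k-\theta_{k-1}),\qquad \theta_{-1}=\theta_0=0.\tag{2}$$
The losses are convex and $L$-smooth, and $F$ has a minimizer with $\|\theta^\star\|\le R$. Noise is measured by $\sigma^2=\mathbb E[f(\theta^\star;x)-f^\star(x)]$, where $f^\star(x)=\inf_\theta f(\theta;x)$. Interpolation means $\sigma^2=0$.

PS and ALS compute $\gamma_k$ from the current sample (Vaswani et al., 2019; Loizou et al., 2021; Oikonomou and Loizou, 2025). Zhang, Shi and Gu (2026), cited below as ZSG, analyze both rules for SHB. Their Theorem 2 bounds the expected error of the averaged iterate by
$$O\Big(\frac{R^2}{\gamma_{\min}T}+\frac{\gamma_{\max}}{\gamma_{\min}}\sigma^2\Big),\tag{3}$$
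where the step sizes lie in $[\gamma_{\min},\gamma_{\max}]$. Their Theorem 6 removes the second term by using diminishing rules. It gives an almost sure rate $O(1/S_T)$, where the admissible schedules have cumulative step size $S_T=o(\sqrt T)$.

Could a better rule of the same kind keep the first term of (3) and remove the second? Known negative results do not decide this, because they exploit the bias of particular rules (Vaswani et al., 2022; Orvieto et al., 2022; Orabona and D'Orazio, 2025). An oracle lower bound cannot decide it either. Projected methods that accumulate the entire history do attain both rates (Jiang and Stich, 2023).

We show that the answer is no for every rule with short memory. The proof rests on two lemmas. A transfer lemma shows that a rule which is fast on one interpolating problem must take many large steps on a certain noisy problem. A fluctuation lemma shows that these steps leave an error which later steps, momentum and averaging cannot remove.

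Table 1 lists the results. The contributions are the following.

- **A tight trade-off.** We bound the product of the two worst-case errors from below. While $m\le LR^2/\sigma^2$, the guarantee of ZSG is optimal up to constants among all rules with memory $m$, along its whole tuning curve.
- **Limits on the neighborhood and on almost sure rates.** The factor $\gamma_{\max}/\gamma_{\min}$ in (3) is the necessary cost of adapting to smoothness. For memory one, the trade-off also holds for almost sure rates on fixed problems in Hilbert space.
- **The cost of short memory.** Handling both regimes costs a factor $(T/m)^{1/4}$, up to $(\log T)^{1/4}$. The cost is bounded if and only if $m=\Omega(T)$.

**Table 1.** Main results in units $L=R=1$. Here $\mathcal E(\sigma^2)$ is the worst-case expected error at noise level at most $\sigma^2$.

| Setting | Result | Location |
|---|---|---|
| **Lower bounds** | | |
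| Any memory $m$ | $\mathcal E(0)\,\mathcal E(\sigma^2)=\Omega(\min\{\sigma^2,1/m\}/T)$ | Theorem 1 |
| Rate $O(\ell/T)$ on $\ell$-smooth interpolating problems | $\mathcal E(\sigma^2)=\Omega(\ell^{-1}\min\{\sigma^2,\ell/m\})$ | Theorem 2 |
| $m=1$, fixed problems | Almost sure rates $T^{-\alpha}$ and $T^{-\alpha'}$ in the two regimes need $\alpha+\alpha'\le1$ | Theorem 3 |
| **Upper bounds** | | |
| $m\le1/\sigma^2\le T$ | SHB-PS attains Theorem 1 | Section 4.1 |
| Any memory $m$ | Handling both regimes costs $\tilde\Theta((T/m)^{1/4})$ | Theorems 4 and 5 |

## 2 Preliminaries

### 2.1 Step-size rules with memory $m$

The *profile* at iteration $k$ is the sampled loss along its negative gradient:
$$\phi_k(s)=f\big(\theta_k-s\nabla f(\theta_k;x_k);x_k\big)-f^\star(x_k),\qquad s\ge0.$$
It determines the excess loss $\phi_k(0)$, the squared gradient norm $-\phi_k'(0)$, and the outcome of every Armijo test.

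**Definition 1 (Admissible method).** Fix $K\ge1$, $\beta\in[0,1)$ and integers $1\le m\le T$. An admissible method with memory $m$ runs (2) for $T$ steps under the following conditions.

1. The step $\gamma_k\ge0$ is a measurable function of $k$ and of the profiles $\phi_j$ with $k-m<j\le k$.
2. The step satisfies $\gamma_k\|\nabla f(\theta_k;x_k)\|^2\le2K\big(f(\theta_k;x_k)-f^\star(x_k)\big)$.
3. The momentum $\beta_k\in[0,\beta]$ is a measurable function of $k,\phi_0,\dots,\phi_k$.
4. The output is $\bar\theta=\sum_{k=0}^Tw_k\theta_k$, with deterministic weights $w_k\ge0$ that sum to one.

All of these choices may depend on $T,L,R$ and $\sigma^2$. The rule need not be continuous or monotone, and the output may be the last iterate.

Condition 2 is the inequality through which ZSG unify PS and ALS (their Lemmas 1 and 6), with an arbitrary constant. The standard and diminishing methods in their convex theorems are therefore admissible with $m=1$.

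Their experiments on learning tasks use PS with a smooth reset, $\gamma_k=\min\{\gamma_k^{\rm PS},\zeta\gamma_{k-1},\gamma_{\max}\}$ with $\zeta>1$. Unrolling the minimum shows that this rule has memory at most $1+\lceil\log_\zeta(\gamma_{\max}/\gamma_{\min})\rceil$.

We write $B=1/(1-\beta)$. The positive constants $c_0,c_1,\dots$ depend only on $K$ and $\beta$.

### 2.2 Assumptions and the two hard problems

**Assumption 1 (Problem class).** Let $\Delta(x)=f(\theta^\star;x)-f^\star(x)$. The class $\mathcal P(L,R,\sigma^2)$ consists of the finite-dimensional problems (1) whose losses are convex, $L$-smooth and bounded below, and which have a minimizer satisfying
$$\|\theta^\star\|\le R,\qquad \mathbb E\Delta(x)\le\sigma^2,\qquad \Delta(x)\le LR^2\ \text{ a.s.}$$

ZSG do not need the last condition. Including it makes our lower bounds stronger. For a given method, define
$$\mathcal E_L(\sigma^2)=\sup_{\mathcal P(L,R,\sigma^2)}\mathbb E\big[F(\bar\theta)-F(\theta^\star)\big].$$
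We drop the subscript when $L$ is fixed. The classes are nested, so $\mathcal E(\sigma^2)\ge\mathcal E(0)$.

In both hard problems, a sample is either *null*, with loss identically zero, or *active*, with squared hinge loss
$$f(\theta;a,b)=\tfrac12\big(b-\langle a,\theta\rangle\big)_+^2,\qquad\|a\|=1.$$

**The interpolating problem $\mathsf I(p)$.** The dimension is one. A sample is active with probability $p$, and then $a=1$ and $b$ is uniform on $[0,1]$. The point $\theta^\star=1$ minimizes every loss, and
$$F(\theta)=\tfrac p6(1-\theta)_+^3\qquad(\theta\ge0).\tag{4}$$

**The noisy problem $\mathsf N(\nu,d)$.** The dimension is $d$. A sample is active with probability $\nu$. In that case $a$ is uniform on the unit sphere, and $b$ is independent of $a$ with the $C^1$ density
$$q(b)=\tfrac{15}{64}\big(1-b^2/16\big)_+^2 .$$
This density satisfies $q\ge1/8$ on $[-2,2]$, $\int b^2q=16/7$ and $\int(q')^2/q=5/8$. The symmetry $(a,b)\mapsto(-a,-b)$ gives
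$$\theta^\star=0,\qquad F(\theta)-F(0)=\frac{\nu\|\theta\|^2}{4d},\qquad \mathbb E\Delta\le\nu,\qquad\Delta\le8.\tag{5}$$
Thus the method starts at the optimum of the noisy problem.

**The dynamics.** Put $y_k=(b_k-\langle a_k,\theta_k\rangle)_+$ for an active sample. For a null sample put $y_k=0$ and $a_k=0$. In both problems the profile is $\frac12y_k^2(1-s)_+^2$.

Hence the step length $\psi_k=\gamma_ky_k$ is the *same* function of the last $m$ values of $y$ in both problems, and $0\le\psi_k\le Ky_k$. Unrolling (2) gives
$$\theta_n=\sum_{j<n}M_{n,j}\psi_ja_j,\qquad\bar\theta=\sum_{j<T}\bar M_j\psi_ja_j,\tag{6}$$
where, with $W_j=\sum_{n>j}w_n$,
$$M_{n,j}=\sum_{k=j}^{n-1}\prod_{i=j+1}^k\beta_i\in[1,B],\qquad \bar M_j=\sum_{n>j}w_nM_{n,j}\in[W_j,BW_j].$$

**Rescaling.** The *$(\ell,\xi)$-scaling* of a problem has losses $\ell\xi^2f(\theta/\xi;x)$. If $\theta_k$ is an admissible run on the scaled problem, then $\theta_k/\xi$ is an admissible run on the original problem, with steps $\ell\gamma_k$ and the same $m,K,\beta$. Statements about all admissible methods therefore carry over, with distances multiplied by $\xi$ and objective gaps by $\ell\xi^2$.

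## 3 General lower bounds for short-memory step sizes

### 3.1 Transfer and fluctuation lemmas for the SHB dynamics

Define the *work* $A_n$, a threshold $\Lambda$, and a deterministic time $\tau$ by
$$A_n=\sum_{j<n}\psi_j(1+y_j),\qquad\Lambda=\frac d{16KB^3},\qquad\tau=\#\Big\{j\ge0:W_j\ge\frac1{4KB}\Big\}.$$
Since $W_j$ is nonincreasing, every step before $\tau$ enters the output with coefficient at least $1/(4KB)$.

The first lemma bounds the distance travelled in terms of the work.

**Lemma 1.** On $\mathsf N(\nu,d)$, every admissible method satisfies $\|\theta_n\|^2\le8KB^3A_n$. In particular, $A_n\le\Lambda$ implies $\|\theta_n\|^2\le d/2$.

The next lemma is the only one of the three that uses the memory restriction. It concerns parameters with
$$0<\nu\le\frac1{4m},\qquad0<p\le\frac\nu{4096B},\qquad d=\Big\lfloor\frac\nu{128p}\Big\rfloor.\tag{7}$$

**Lemma 2 (Transfer).** Assume (7). If an admissible method has $\mathbb P(\bar\theta>1/2)\ge1/2$ on $\mathsf I(p)$, then it has $\mathbb P(A_\tau\ge\Lambda)\ge3/4$ on $\mathsf N(\nu,d)$.

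Roughly, each window that triggers a step on $\mathsf I(p)$ occurs at least a constant times $\nu/p$ more often on $\mathsf N(\nu,d)$.

Large work does not by itself imply a large error, since later steps might bring the iterate back. The following lemma excludes this.

**Lemma 3 (Fluctuation).** On $\mathsf N(\nu,d)$ with $d\ge5$, every admissible method satisfies
$$\mathbb P\big(A_\tau\ge\Lambda,\ \|\bar\theta\|\le\lambda\big)\le1280K^2B^4\,\frac{\lambda\sqrt{\nu T}}d\qquad\text{for all }\lambda>0.$$

The idea is to hold all residuals $b_k-\langle a_k,\theta_k\rangle$ fixed. This freezes every decision of the method, and the output (6) becomes linear in the directions $a_k$. We can then integrate by parts in those directions without differentiating the step-size rule.

Together the lemmas show that every method fails on one of two explicit problems.

**Lemma 4 (Dichotomy).** Under (7), every admissible method satisfies at least one of the following.

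- **(a)** On $\mathsf I(p)$, with probability at least $1/2$, we have $F(\bar\theta)-F(\theta^\star)\ge p/48$.
- **(b)** On $\mathsf N(\nu,d)$, with probability at least $1/2$,
$$F(\bar\theta)-F(\theta^\star)\ge\frac{c_0\nu}{pT}\qquad\text{and}\qquad\|\bar\theta\|^2\ge\frac{c_0\nu}{p^2T}.$$

Appendix A proves Lemmas 1–4.

### 3.2 Lower bounds in expectation

Our main result is the following trade-off.

**Theorem 1.** For all $L,R,\sigma^2>0$, every admissible method with memory $m$ satisfies
$$\mathcal E(0)\cdot\mathcal E(\sigma^2)\ \ge\ c_1\,\frac{LR^2}T\,\min\Big\{\sigma^2,\frac{LR^2}m\Big\}.$$

**Proof sketch.** Take $\nu$ as large as the noise level and the memory allow. Choose $p$ proportional to $\mathcal E(0)$, so that alternative (a) of Lemma 4 is impossible. Alternative (b) then gives the bound. Appendix B.1 has the details.

Consider $m=1$ and $\sigma^2\le LR^2$. A method with interpolation rate $O(LR^2/T)$ has worst-case error $\Omega(\sigma^2)$ on noisy problems, however large $T$ is. Conversely, a method with noisy rate $O(\sqrt{LR^2\sigma^2/T})$ has worst-case error of that same order under interpolation.

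PS and ALS have a further property: with a large cap $\gamma_{\max}$, they speed up automatically on smoother problems. The next theorem determines the cost of this.

**Theorem 2.** Let $0<\ell\le L$ and $\rho\ge1$. If an admissible method with memory $m$ satisfies $\mathcal E_\ell(0)\le\rho\ell R^2/T$, then for all $\sigma^2>0$,
$$\mathcal E_L(\sigma^2)\ \ge\ \frac{c_2}{\rho^2}\,\frac L\ell\,\min\Big\{\sigma^2,\frac{\ell R^2}m\Big\}.$$

**Proof sketch.** The distance bound in Lemma 4(b) places the output far from the optimum of an $\ell$-smooth problem. We add an $L$-smooth loss with the same minimizer, rare enough that it is usually never sampled. Appendix B.2 has the details.

For SHB-PS or SHB-ALS with $\gamma_{\max}=1/\ell$, the bound (3) gives $\rho=O(1)$. On $L$-smooth problems, $\gamma_{\max}/\gamma_{\min}=\Theta(L/\ell)$. So for $\sigma^2\le\ell R^2/m$, no rule with memory $m$ and the same speed-up improves the order of the neighborhood in (3).

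### 3.3 Almost sure lower bounds on fixed problems

The hard problems above depend on $T$, whereas Theorems 4 and 6 of ZSG describe one infinite run on a fixed problem. The trade-off persists in that setting if the dimension may be infinite.

**Theorem 3.** Consider a step-size rule with memory one, defined for all $k\ge0$, with deterministic momenta and with $K,\beta$ fixed. For each $T$, let $\bar\theta_T$ be a prescribed convex combination of $\theta_0,\dots,\theta_T$. Let $\epsilon_T,\delta_T>0$ satisfy $\epsilon_T\to0$ and $T\epsilon_T\delta_T\to0$.

Then there is a problem on a separable Hilbert space, with convex $1$-smooth losses, $\|\theta^\star\|\le1$ and $\Delta\le1$, for which one of the following holds.

- The problem is interpolating, and $\limsup_T\big(F(\bar\theta_T)-F(\theta^\star)\big)/\epsilon_T=\infty$ with probability at least $1/2$.
- We have $\limsup_T\big(F(\bar\theta_T)-F(\theta^\star)\big)/\delta_T=\infty$ with probability at least $1/2$.

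**Proof sketch.** Apply Lemma 4 along a sparse sequence of horizons. One alternative occurs infinitely often. Place the corresponding problems in orthogonal subspaces, where a rule with memory one treats them separately. Appendix B.3 has the details.

In particular, suppose such a rule has the almost sure rate $O(1/T)$ on all interpolating problems in Hilbert space. Then no rate $\delta_T\to0$, however slow, holds almost surely on all noisy problems.

## 4 Matching upper bounds

### 4.1 Short memory

Theorem 2 of ZSG states the following for convex $L$-smooth losses. SHB-PS with constant momentum $\beta$, parameter $c>1/2$ and the uniform average of $\theta_0,\dots,\theta_{T-1}$ has expected error at most
$$\frac{R^2}{(1+\beta)(2-1/c)\gamma_{\min}T}+\frac{T+1}T\cdot\frac{\sigma^2}{1-\beta^2}\Big(\frac{2\gamma_{\max}}{(2-1/c)\gamma_{\min}}-1\Big),$$
where $\gamma_{\min}=\min\{(1-\sqrt\beta)^2/(4cL),\gamma_{\max}\}$.

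Take $c=\rho\ge1$ and $\gamma_{\max}=(1-\sqrt\beta)^2/(4\rho L)$. For fixed $\beta$ this gives
$$\mathcal E(0)=O\Big(\frac{\rho LR^2}T\Big),\qquad\mathcal E(\sigma^2)=O\Big(\frac{\rho LR^2}T+\frac{\sigma^2}\rho\Big).$$
For every $1\le\rho\le\sqrt{T\sigma^2/(LR^2)}$, the product is $O(LR^2\sigma^2/T)$. This matches Theorem 1 whenever $m\le LR^2/\sigma^2$.

With this tuning the step size is constant. So in this range of $m$, adapting to the samples does not improve the order of the worst-case trade-off.

### 4.2 Long memory

Longer memory does help. Fix $\rho\ge4$ and $\sigma^2>0$, and set
$$G=\log(3T^3),\qquad D^2=1+\frac{\min\{\rho,G\}\,T}{\rho^2m},\qquad t_k=\min\Big\{\rho,\ 21G+\rho\sqrt{\frac m{k+1}}\Big\}.$$
Let $z_j=\min\{1,\phi_j(0)/(LR^2)\}$. The *gated rule* takes a large step when the recent losses are small:
$$\gamma_k=\begin{cases}\dfrac1{\rho L}&\text{if }\displaystyle\sum_{k-m<j<k}z_j\le t_k,\\[3mm]\gamma_{\rm low}:=\min\Big\{\dfrac1{\rho L},\dfrac{DR}{\sqrt{L\sigma^2T}}\Big\}&\text{otherwise.}\end{cases}\tag{8}$$
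Negative indices are omitted from the sum. We use $\beta_k=0$ and the uniform average of $\theta_0,\dots,\theta_{T-1}$. Since $\|\nabla f\|^2\le2L(f-f^\star)$, this method is admissible on $L$-smooth losses, with memory $m$ and $K=1$.

**Theorem 4.** The gated rule satisfies
$$\mathcal E(0)\le\frac{\rho LR^2}T,\qquad\mathcal E(\sigma^2)\le\frac{\rho LR^2}T+186\,D\sqrt{\frac{LR^2\sigma^2}T}.$$

**Proof sketch.** On any problem, the gate limits the noise that large steps can inject within one window. Under interpolation, a recursion for suffix sums shows that with high probability the gate never closes. Appendix C.1 has the details.

With $\rho=4$ we get $\mathcal E(0)\le4LR^2/T$ and $\mathcal E(\sigma^2)=O\big(LR^2/T+\sqrt{LR^2\sigma^2/m}\big)$. The latter is much smaller than $\sigma^2$ once $m\gg LR^2/\sigma^2$. Memory therefore starts to help exactly at the order $LR^2/\sigma^2$.

To measure the overall cost of short memory, we compare with the rate of SGD tuned to the true noise level (Srebro et al., 2010):
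$$\mathcal E^\star(\sigma^2)=\frac{LR^2}T+\sqrt{\frac{LR^2\sigma^2}T}.$$
Taking the infimum over admissible methods with memory $m$, define
$$\operatorname{Price}(T,m)=\sup_{0<\sigma^2\le LR^2}\ \inf\ \max\Big\{\frac{\mathcal E(0)}{\mathcal E^\star(0)},\frac{\mathcal E(\sigma^2)}{\mathcal E^\star(\sigma^2)}\Big\}.$$
Here the method knows the bound $\sigma^2$, but not whether the problem interpolates.

**Theorem 5.** There is an absolute constant $C$ such that, for all $1\le m\le T$,
$$c_3\Big(\frac Tm\Big)^{1/4}\le\operatorname{Price}(T,m)\le C\min\Big\{\Big(\frac{T\log(3T)}m\Big)^{1/4},\Big(\frac Tm\Big)^{1/3}\Big\}.$$

**Proof sketch.** Apply Theorem 1 at $\sigma^2=LR^2/m$, and balance $\rho$ against $D$ in Theorem 4. Appendix C.2 has the details.

## 5 Conclusion

The split between standard and diminishing step sizes in the theory of SHB is necessary for short-memory rules. Up to memory of order $LR^2/\sigma^2$, no admissible rule improves the order of the trade-off given by the convex bound of ZSG. Removing the trade-off at all noise levels requires remembering a constant fraction of the run.

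**Limitations and future work.** The lower bounds do not cover projections, preconditioners, data-dependent averaging weights, or momentum tending to one. Their constants are small and unoptimized, and the dimension of the hard problem may grow with $T$. Theorem 3 uses an infinite-dimensional space. The gated rule needs $L$, $R$, $T$ and a bound on $\sigma^2$.

Theorem 5 is sharp, up to its logarithm, at the worst noise level. For a fixed $\sigma^2\gg LR^2/m$, Theorems 1 and 4 do not match, and the exact trade-off there remains open.

## Appendix A. Proof of technical lemmas

### A.1 Proof of Lemma 1

Let $v_k=\theta_{k+1}-\theta_k=\psi_ka_k+\beta_kv_{k-1}$ and $e_k=\|\theta_{k+1}\|^2-\|\theta_k\|^2$. Both vanish at $k=-1$. Since $2\langle\theta_k,v_{k-1}\rangle=e_{k-1}+\|v_{k-1}\|^2$, we have
$$e_k=2\psi_k\langle a_k,\theta_k\rangle+\beta_k\big(e_{k-1}+\|v_{k-1}\|^2\big)+\|v_k\|^2.$$
If $\psi_k>0$, then $\langle a_k,\theta_k\rangle<b_k\le4$. Hence
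$$(e_k)_+\le\beta(e_{k-1})_++8\psi_k+\|v_{k-1}\|^2+\|v_k\|^2.$$

Also $\|v_k\|\le\sum_{j\le k}\beta^{k-j}\psi_j$. Young's convolution inequality gives
$$\sum_{k<n}\|v_k\|^2\le B^2\sum_{k<n}\psi_k^2\le KB^2\sum_{k<n}\psi_ky_k.$$
Summing the recursion for $(e_k)_+$ yields
$$\|\theta_n\|^2\le\sum_{k<n}(e_k)_+\le8B\sum_{k<n}\psi_k+2KB^3\sum_{k<n}\psi_ky_k\le8KB^3A_n.\qquad\square$$

### A.2 Proof of Lemma 2

**Step 1: progress on $\mathsf I(p)$ occurs before time $\tau$.** Let $\Sigma_k=\sum_{j<k}\psi_j$. By (6), $\theta_k\ge\Sigma_k\ge0$. If $\psi_k>0$, then $\theta_k<1$ and
$$\Sigma_{k+1}\le\Sigma_k+K(1-\Sigma_k)\le K.$$
Thus $\Sigma_T\le K$. For $j\ge\tau$ we have $\bar M_j\le BW_j\le1/(4K)$, so $\bar\theta\le B\Sigma_\tau+1/4$. The hypothesis therefore gives
$$\mathbb P\Big(\Sigma_\tau\ge\frac1{4B}\Big)\ge\frac12\qquad\text{on }\mathsf I(p).\tag{9}$$

**Step 2: a reference measure.** Split $\{0,\dots,\tau-1\}$ into consecutive blocks $J_1,J_2,\dots$ of length $m$, the last possibly shorter. Put $J_0=\emptyset$ and
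$$H_i=\min\Big\{1,\sum_{k\in J_i}\psi_k\Big\}.$$
By the memory restriction, $H_i$ is a fixed measurable function of $(y_k)_{k\in J_{i-1}\cup J_i}$. It vanishes when all these arguments are zero.

Let $\mathrm{Leb}$ be Lebesgue measure on $(0,1]$ and let $\delta_0$ be the unit mass at zero. Define
$$\mu=\delta_0+p\,\mathrm{Leb},\qquad\kappa_i=\int H_i\,d\mu^{\otimes(J_{i-1}\cup J_i)}.$$
On $\mathsf I(p)$ we have $\theta_k\ge0$, so the conditional law of $y_k$ given the past is at most $\mu$ as a measure. Successive conditioning gives $\mathbb EH_i\le\kappa_i$.

Since $\sum_iH_i\ge\min\{1,\Sigma_\tau\}$, inequality (9) implies $\sum_i\kappa_i\ge1/(8B)$. Either the even or the odd indices therefore form a set $\mathcal J$ with
$$\sum_{i\in\mathcal J}\kappa_i\ge\frac1{16B}.\tag{10}$$

**Step 3: the same windows occur on $\mathsf N(\nu,d)$.** Run the method on the noisy problem. Condition on the past at a time $k$ with $A_k<\Lambda$.

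For $a$ uniform on the sphere, Lemma 1 gives $\mathbb E_a\langle a,\theta_k\rangle^2\le1/2$. So $|\langle a,\theta_k\rangle|\le1$ with probability at least $1/2$. The conditional density of $y_k$ at any $y\in(0,1]$ is therefore
$$\nu\,\mathbb E_a\,q\big(y+\langle a,\theta_k\rangle\big)\ge\nu/16.$$

Define $\tilde y_k=y_k$ when $A_k<\Lambda$. Otherwise let $\tilde y_k$ be a fresh independent draw from $(1-\nu)\delta_0+\nu\,\mathrm{Leb}$. Include these auxiliary draws in the filtration. At every time, the conditional law of $\tilde y_k$ is then at least
$$\mu'=(1-\nu)\delta_0+\tfrac\nu{16}\,\mathrm{Leb}.$$

Consider a product of at most $2m$ copies of $\mu'$. At a point with at least one nonzero coordinate, its density with respect to the corresponding product of $\mu$ is at least
$$(1-\nu)^{2m}\frac\nu{16p}\ge\frac\nu{32p}.$$
Here we used $\nu/(16p)\ge1$ and $2m\nu\le1/2$. Let $\tilde H_i$ be the function $H_i$ evaluated on $\tilde y$. It follows that
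$$\mathbb E\big[\tilde H_i\mid\text{the history before }J_{i-1}\cup J_i\big]\ge\frac{\nu\kappa_i}{32p}.$$

**Step 4: concentration.** The sets $J_{i-1}\cup J_i$ with $i\in\mathcal J$ are disjoint and ordered in time. Use $e^{-t}\le1-t/2$ on $[0,1]$, condition successively, and apply (10):
$$\mathbb E\exp\Big(-\sum_{i\in\mathcal J}\tilde H_i\Big)\le\exp\Big(-\frac\nu{64p}\sum_{i\in\mathcal J}\kappa_i\Big)\le\exp\Big(-\frac\nu{1024Bp}\Big).$$

On the event $\{A_\tau<\Lambda\}$, we have $\tilde y_k=y_k$ for all $k<\tau$. On that event, therefore, $\sum_{i\in\mathcal J}\tilde H_i\le A_\tau<\Lambda$. By (7), $\Lambda\le\nu/(2048Bp)$. Markov's inequality gives
$$\mathbb P(A_\tau<\Lambda)\le\exp\Big(\Lambda-\frac\nu{1024Bp}\Big)\le\exp\Big(-\frac\nu{2048Bp}\Big)\le e^{-2}<\frac14.\qquad\square$$

### A.3 Proof of Lemma 3

Condition on the set $\mathcal S\subseteq\{0,\dots,T-1\}$ of active times. Until the last step, all expectations are conditional on $\mathcal S$, and all sums over times run over $\mathcal S$.

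**Step 1: change of variables.** Let $r_k=b_k-\langle a_k,\theta_k\rangle$, so that $y_k=(r_k)_+$. The quantities $\psi_j,A_j,M_{k,j},\bar M_j$ are functions of $r=(r_k)_{k\in\mathcal S}$ alone.

Use the uniform probability measure for each $a_k$ and Lebesgue measure for each $r_k$. By successive conditioning, the joint density of $(a,r)$ is
$$\Pi(a,r)=\prod_kq\Big(r_k+\sum_{j<k}M_{k,j}\psi_j\langle a_k,a_j\rangle\Big).$$
For fixed $r$, this is a $C^1$ function of $a$. Put $s_k=-q'(b_k)/q(b_k)$. Where $\Pi>0$,
$$\nabla_{a_j}\Pi=-\Pi\cdot\Big(s_j\theta_j+\psi_j\sum_{k>j}M_{k,j}s_ka_k\Big).\tag{11}$$
Where $\Pi=0$ the gradient vanishes, because $q'=0$ wherever $q=0$.

The variable $s_k$ is independent of $a_k$ and of the past. It satisfies $\mathbb Es_k=0$ and $\mathbb Es_k^2=5/8$.

The bound $\psi_k\le K(4+\|\theta_k\|)$ shows inductively that the iterates and residuals are bounded by deterministic constants. Since $q$ and $q'$ are also bounded, all uses of Fubini's theorem below are justified.

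**Step 2: integration by parts.** Write $P_a=I-aa^\top$ and $P_j=P_{a_j}$. Let $\Phi:\mathbb R^d\to\mathbb R^d$ be $C^1$, with Jacobian $\partial\Phi$. The divergence theorem on the unit sphere, applied to the tangent field $P_a\Phi(a)$, gives
$$\int\operatorname{tr}\big(P_a\,\partial\Phi(a)\big)\,da=(d-1)\int\langle a,\Phi(a)\rangle\,da.\tag{12}$$

For $j<\tau$ with $\psi_j>0$, define
$$h_j=\frac{\min\{A_{j+1},\Lambda\}-\min\{A_j,\Lambda\}}{\psi_j},$$
and put $h_j=0$ otherwise. Then $h_j$ depends only on $(r_i)_{i\le j}$, and
$$0\le h_j\le(1+y_j)\mathbf 1\{A_j<\Lambda\},\qquad\sum_jh_j\psi_j=\min\{A_\tau,\Lambda\}.\tag{13}$$

Let $g(\theta)=\theta/\sqrt{\lambda^2+\|\theta\|^2}$. Hold $r$ and all directions other than $a_j$ fixed. By (6), the Jacobian of $\bar\theta$ in $a_j$ is $\bar M_j\psi_jI$.

Apply (12) in the variable $a_j$ to $\Phi=\Pi\,g(\bar\theta)$, and use (11). Multiply by $h_j/(d-1)$, integrate over the remaining variables, and sum over $j$. The result is
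$$\mathbb E\sum_jh_j\psi_j\bar M_j\,\frac{\operatorname{tr}\big(P_j\,\partial g(\bar\theta)\big)}{d-1}=\mathbb E\Big\langle g(\bar\theta),\ \sum_jU_j+\sum_kV_k\Big\rangle,\tag{14}$$
where
$$U_j=h_j\Big(a_j+\frac{s_j}{d-1}P_j\theta_j\Big),\qquad V_k=\frac{s_k}{d-1}\Big(\sum_{j<k}M_{k,j}h_j\psi_jP_j\Big)a_k.$$

**Step 3: the right side of (14).** We show that both sums are martingales and bound their second moments.

Fix the past before time $j$ and a value of $r_j$. These determine $h_j$ and $\theta_j$. Apply (12) to $\Phi(a)=e\,q(r_j+\langle a,\theta_j\rangle)$ for each constant vector $e$. This gives
$$\int\Big[(d-1)\,a\,q\big(r_j+\langle a,\theta_j\rangle\big)-P_a\theta_j\,q'\big(r_j+\langle a,\theta_j\rangle\big)\Big]da=0.$$
Multiplying by $h_j$ and integrating over $r_j$ shows that $U_j$ has conditional mean zero.

If $A_j\ge\Lambda$, then $U_j=0$. Otherwise Lemma 1 gives $\|\theta_j\|^2\le d/2\le(d-1)^2$. Since $a_j\perp P_j\theta_j$ and $y_j\le4+|\langle a_j,\theta_j\rangle|$, we obtain
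$$\|U_j\|^2\le\big(5+|\langle a_j,\theta_j\rangle|\big)^2(1+s_j^2).$$
Given the past, the two factors are independent, with means at most $36$ and $2$. Hence $\mathbb E\|U_j\|^2\le72$.

The matrix in $V_k$ is determined by the past. By (13), its norm is at most $B\Lambda\le d-1$. So $V_k$ has conditional mean zero and $\mathbb E\|V_k\|^2\le1$.

Martingale differences are orthogonal, and $\|g\|\le1$. The right side of (14) is therefore at most
$$(\sqrt{72}+1)\sqrt{|\mathcal S|}\le10\sqrt{|\mathcal S|}.$$

**Step 4: the left side of (14).** With $\omega=\sqrt{\lambda^2+\|\bar\theta\|^2}$,
$$\operatorname{tr}\big(P_j\,\partial g(\bar\theta)\big)=\frac{d-1}\omega-\frac{\|P_j\bar\theta\|^2}{\omega^3}\ge\frac{d-2}\omega.$$
So every term on the left of (14) is nonnegative.

If $\|\bar\theta\|\le\lambda$, then $(d-2)/((d-1)\omega)\ge1/(2\lambda)$, because $d\ge5$. Also $\bar M_j\ge1/(4KB)$ for $j<\tau$. Together with (13) and Step 3, this gives
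$$\frac\Lambda{8KB\lambda}\,\mathbb P\big(A_\tau\ge\Lambda,\ \|\bar\theta\|\le\lambda\mid\mathcal S\big)\le10\sqrt{|\mathcal S|}.$$
Average over $\mathcal S$, use $\mathbb E\sqrt{|\mathcal S|}\le\sqrt{\nu T}$, and substitute $\Lambda=d/(16KB^3)$. $\square$

### A.4 Proof of Lemma 4

If $\mathbb P(\bar\theta\le1/2)\ge1/2$ on $\mathsf I(p)$, then (a) follows from (4).

Otherwise Lemma 2 applies. By (7), $d\ge32$ and $d\ge\nu/(256p)$. Apply Lemma 3 with
$$\lambda=\frac d{5120K^2B^4\sqrt{\nu T}}.$$
On $\mathsf N(\nu,d)$ we get $\mathbb P(\|\bar\theta\|>\lambda)\ge3/4-1/4=1/2$. By (5), both inequalities in (b) hold on this event with $c_0=2^{-41}K^{-4}B^{-8}$. $\square$

## Appendix B. Proofs for the lower bounds in Section 3

We first record an elementary bound. On the $(L,R/3)$-scaling of $\mathsf I(1/(2T))$, all $T$ samples are null with probability at least $1/2$. In that case $\bar\theta=0$, so (4) gives
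$$\mathcal E_L(\sigma^2)\ge\mathcal E_L(0)\ge\frac{LR^2}{216T}.\tag{15}$$

### B.1 Proof of Theorem 1

We may assume $\mathcal E(0)<\infty$. Put
$$u=\frac{LR^2}9,\qquad\nu=\frac14\min\Big\{\frac{\sigma^2}{LR^2},\frac1m\Big\},\qquad p=\frac{100\,\mathcal E(0)}u>0.$$
It suffices to bound the product below by a constant times $\nu u^2/T$.

Suppose first that $p>\nu/(4096B)$. Then $\mathcal E(\sigma^2)\ge\mathcal E(0)>\nu u/(409600B)$. By (15), $\mathcal E(0)\ge u/(24T)$. Multiplying these bounds proves the claim.

Otherwise choose $d$ as in (7), and take the $(L,R/3)$-scalings of $\mathsf I(p)$ and $\mathsf N(\nu,d)$. The first belongs to $\mathcal P(L,R,0)$. By (5), the second belongs to $\mathcal P(L,R,\sigma^2)$.

Alternative (a) of Lemma 4 would give $\mathcal E(0)\ge pu/96>\mathcal E(0)$, which is impossible. So (b) holds, and
$$\mathcal E(\sigma^2)\ge\frac{c_0\nu u}{2pT}=\frac{c_0\nu u^2}{200\,T\,\mathcal E(0)}.\qquad\square$$

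### B.2 Proof of Theorem 2

Put
$$\nu=\frac14\min\Big\{\frac{\sigma^2}{\ell R^2},\frac1m\Big\},\qquad p=\frac{900\rho}T.$$
We must bound $\mathcal E_L(\sigma^2)$ below by a constant times $\nu LR^2/\rho^2$.

If $p>\nu/(4096B)$, then $1/T$ is at least a constant times $\nu/\rho$. In this case (15) suffices, since $\rho\ge1$.

Otherwise choose $d$ as in (7) and use the $(\ell,R/3)$-scalings. Alternative (a) of Lemma 4 would give $\mathcal E_\ell(0)\ge p\ell R^2/864>\rho\ell R^2/T$, contrary to the hypothesis. So on the scaled noisy problem, with probability at least $1/2$,
$$\|\bar\theta\|^2\ge\frac{c_0\nu R^2}{9p^2T}.$$

Form a new problem that draws the loss $\frac L2\|\theta\|^2$ with probability $1/(2T)$, and otherwise draws from the scaled noisy problem. It belongs to $\mathcal P(L,R,\sigma^2)$ and has minimizer $0$. Its objective gap at $\theta$ is at least $L\|\theta\|^2/(4T)$.

With probability at least $1/2$, the new loss is never drawn. Conditional on this event, the run has the same law as on the scaled noisy problem. Therefore
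$$\mathcal E_L(\sigma^2)\ge\frac14\cdot\frac L{4T}\cdot\frac{c_0\nu R^2}{9p^2T}=\frac{c_0\,\nu LR^2}{144\,(900\rho)^2}.\qquad\square$$

### B.3 Proof of Theorem 3

For $j\ge1$, set $\xi_j=2^{-j}/3$ and $\nu_j=2^{-j-2}$. The assumptions on $\epsilon_T$ and $\delta_T$ allow us to choose increasing horizons $T_j$ with
$$p_j:=\frac{j\,\epsilon_{T_j}}{\xi_j^2}\le\frac{\nu_j}{4096B},\qquad T_j\epsilon_{T_j}\delta_{T_j}\le\frac{\nu_j\xi_j^4}{j^2}.$$
Choose $d_j$ as in (7). Apply Lemma 4 at horizon $T_j$ to the $(1,\xi_j)$-scalings of $\mathsf I(p_j)$ and $\mathsf N(\nu_j,d_j)$. With probability at least $1/2$, the objective gap is at least

- $j\epsilon_{T_j}/48$ in case (a), and
- $c_0\xi_j^2\nu_j/(p_jT_j)\ge c_0\,j\,\delta_{T_j}$ in case (b).

One of the two cases holds for an infinite set of indices $j$. Place the corresponding problems in mutually orthogonal subspaces, and take their Hilbert sum. A sample of the combined problem is an active sample of problem $j$ with that problem's activity probability, $p_j$ or $\nu_j$. These probabilities sum to at most $1/4$. With the remaining probability the sample is null.

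The combined objective is the sum of the component objectives. Its losses are convex and $1$-smooth, with $\|\theta^\star\|^2\le\sum_j\xi_j^2\le1$ and $\Delta\le8\xi_1^2\le1$. In case (a) it is interpolating.

The gradient of a sample from another component is orthogonal to subspace $j$. The rule has memory one and the momenta are deterministic, so such a sample acts on subspace $j$ exactly as a null sample does. The projection of the run onto subspace $j$ therefore has the law of the run on problem $j$.

The total gap is at least each component gap. Hence the lower bound at time $T_j$ holds with probability at least $1/2$, for every selected $j$. By the reverse Fatou lemma, with probability at least $1/2$ it holds for infinitely many $j$. $\square$

## Appendix C. Proofs for the upper bounds in Section 4

By rescaling and subtracting $f^\star(x)$, assume $L=R=1$ and $f^\star\equiv0$. Write $f_k=f(\theta_k;x_k)$, $F_k=F(\theta_k)$ and $N=T/m$. Every step in (8) is at most $1/4$ and is determined before $x_k$ is drawn.

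### C.1 Proof of Theorem 4

**Noisy problems.** Define
$$\mathcal D_k=f_k-f(\theta^\star;x_k)-\langle\nabla f(\theta^\star;x_k),\theta_k-\theta^\star\rangle\ge0.$$
Its conditional mean is $F_k-F(\theta^\star)$. Smoothness and convexity give
$$\|\nabla f(\theta_k;x_k)-\nabla f(\theta^\star;x_k)\|^2\le2\mathcal D_k,\qquad\|\nabla f(\theta;x)\|^2\le2f(\theta;x).$$
Thus $\|\nabla f(\theta_k;x_k)\|^2$ is at most $2f_k$, and also at most $4\mathcal D_k+4\Delta(x_k)$. In particular,
$$\|\nabla f(\theta_k;x_k)\|^2\le4\mathcal D_k+4\min\{f_k,\Delta(x_k)\}.$$

Expand $\|\theta_{k+1}-\theta^\star\|^2$, use convexity, take expectations, and sum over $k$. Since $2\gamma_k-4\gamma_k^2\ge\gamma_k\ge\gamma_{\rm low}$,
$$\gamma_{\rm low}\sum_{k<T}\mathbb E\big[F_k-F(\theta^\star)\big]\le1+4\,\mathbb E\sum_{k<T}\gamma_k^2\min\{f_k,\Delta(x_k)\}.\tag{16}$$

If $\gamma_{\rm low}=1/\rho$, the step is constant and $1/\rho\le D/(\sigma\sqrt T)$. By (16) and Jensen's inequality, the error is at most
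$$\rho/T+4\sigma^2/\rho\le\rho/T+4D\sigma/\sqrt T.$$

Now suppose $\gamma_{\rm low}=D/(\sigma\sqrt T)<1/\rho$. Call $k$ *open* if the first case of (8) applies, and let $Z=\sum_{k\text{ open}}z_k$.

Split time into consecutive blocks of length $m$, the last possibly shorter, numbered from $0$. There are at most $2N$ blocks. If $k$ is the last open time in a block, that block contributes at most $t_k+1$ to $Z$. We always have $t_k\le\rho$. In block $i\ge1$ we also have $t_k\le21G+\rho/\sqrt i$. Hence
$$Z\le\min\Big\{\tfrac52\rho N,\ 44GN+3\rho\sqrt N\Big\}.$$
Using $12\sqrt N/\rho\le6+6N/\rho^2$ and $G\ge1$, we obtain $1+4Z/\rho^2\le182D^2$.

At open times, bound the minimum in (16) by $z_k$, which is valid because $\Delta\le1$. At other times, bound it by $\Delta(x_k)$. By Jensen's inequality, the error is at most
$$\frac{182D^2}{\gamma_{\rm low}T}+4\gamma_{\rm low}\sigma^2=\frac{186D\sigma}{\sqrt T}.$$

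**Interpolating problems.** For any point $\vartheta$, convexity and $\|\nabla f\|^2\le2f$ give
$$\|\theta_{k+1}-\vartheta\|^2\le\|\theta_k-\vartheta\|^2-\tfrac32\gamma_kf_k+2\gamma_kf(\vartheta;x_k).\tag{17}$$
Taking $\vartheta=\theta^\star$ shows that $\|\theta_k-\theta^\star\|\le1$. So $f(\theta_k;x)\le1/2$ for almost every $x$.

We first study the run with constant step $1/\rho$ on the same samples. Sum (17), once with $\vartheta=\theta^\star$ and once with $\vartheta=\theta_j$:
$$\sum_{i<T}f_i\le\frac{2\rho}3,\qquad\sum_{i=j}^{k-1}f_i\le\frac43\sum_{i=j}^{k-1}f(\theta_j;x_i).\tag{18}$$

Let $X_i\in[0,1]$ be adapted, with conditional means $\bar X_i$. For each real $s$, the process $\exp\big(s\sum X_i-(e^s-1)\sum\bar X_i\big)$ is a supermartingale. Take $s=\pm1/4$ and apply Markov's inequality. On a fixed interval, each of the bounds
$$\sum X_i\le\tfrac65\sum\bar X_i+5G,\qquad\sum\bar X_i\le\tfrac65\sum X_i+5G\tag{19}$$
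then fails with probability at most $e^{-G}$.

On every interval $j\le i<k$ with $0\le j<k\le T$, apply both bounds to $X_i=f_i$, and apply the first to $X_i=f(\theta_j;x_i)$. All these bounds hold together on an event $\mathcal G$ of probability at least $1-3T^2e^{-G}=1-1/T$.

Work on $\mathcal G$ and fix $k\ge m$. Following the suffix-sum argument of Shamir and Zhang (2013), define
$$Q_n=\sum_{i=k-n}^{k-1}F_i-13G,\qquad0\le n\le k.$$
For $n\ge1$, inequalities (18) and (19) give
$$Q_n+13G\le\tfrac65\cdot\tfrac43\big(\tfrac65nF_{k-n}+5G\big)+5G\le2nF_{k-n}+13G.$$
Thus $Q_{n-1}=Q_n-F_{k-n}\le(1-\frac1{2n})Q_n$.

We have $1-\frac1{2n}\le\sqrt{n/(n+1)}$. Also $Q_k\le4\rho/5$, by (18) and (19). Iterating from $n=k$ down to $n=m$ gives
$$Q_{m-1}\le\frac{4\rho}5\sqrt{\frac m{k+1}}.$$
One more use of (19) yields
$$\sum_{k-m<i<k}f_i\le\tfrac65(Q_{m-1}+13G)+5G\le21G+\rho\sqrt{\frac m{k+1}}.$$

By (18), every window sum is also at most $\rho$. For $k<m$ we have $t_k=\rho$. So on $\mathcal G$, the constant-step run passes the test in (8) at every time. By induction, the gated run coincides with it on $\mathcal G$.

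For the constant-step run, $\mathbb E\sum_{k<T}F_k=\mathbb E\sum_{k<T}f_k\le2\rho/3$. Off $\mathcal G$, the error of the gated run is at most $1/2$. Hence
$$\mathcal E(0)\le\frac{2\rho}{3T}+\frac1{2T}\le\frac\rho T.\qquad\square$$

### C.2 Proof of Theorem 5

At $\sigma^2=1/m$ we have $\mathcal E^\star(0)=1/T$ and $\mathcal E^\star(\sigma^2)\le2/\sqrt{mT}$. By Theorem 1, the two ratios in the definition of the price have product at least $\frac{c_1}2\sqrt{T/m}$. Their maximum is at least the square root of this, which is the lower bound.

By Theorem 4, both ratios for the gated rule are at most $186\max\{\rho,D\}$, for every $\sigma^2$. We use two choices of $\rho$.

- For $\rho=4(GN)^{1/4}$, we have $D^2\le1+GN/\rho^2\le\rho^2$.
- For $\rho=4N^{1/3}$, we have $D^2\le1+N/\rho\le\rho^2$.

Since $G\le3\log(3T)$, these give the two upper bounds. $\square$

## Appendix D. More related works

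### D.1 Polyak step sizes and line search beyond interpolation

The closest negative result is due to Vaswani et al. (2022). They show that stochastic line search with a large initial step and a decaying multiplier misses the minimizer of a sum of two quadratics. They also argue that polynomial and exponential schedules are unlikely to adapt to noise without strong convexity. Orvieto et al. (2022) identify the bias of the Polyak step, and Orabona and D'Orazio (2025) give further non-convergence examples.

These results concern specified rules. Their bias can be removed by sending the step-size cap to zero, as Sebbouh et al. (2021) and ZSG do. Theorem 1 covers that repair and every other admissible one.

Jiang and Stich (2023) ask for methods that are fast in both regimes. Their AdaSPS and AdaSLS achieve this for convex problems, using sums over the entire history and a projection. Theorem 5 shows that long memory is necessary within Definition 1. Theorem 4 shows that, for bounded noise and known constants, it is sufficient without a projection.

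### D.2 Lower bounds for adaptive methods

Carmon and Hinder (2024), Attia and Koren (2024), and Khaled and Jin (2024) prove lower bounds that arise from unknown problem parameters. Our price follows the form of Carmon and Hinder's price of adaptivity. The rarely sampled loss in the proof of Theorem 2 is a device from this line of work. Theorem 1 has a different source, since it holds when all parameter bounds are known.

Crawshaw and Liu (2025) prove a lower bound for step sizes that depend only on the current gradient. Their setting is non-convex optimization under relaxed smoothness.

### D.3 Origins of the techniques

For prescribed step sizes on quadratics with additive noise, the iterates are linear in the noise. Bias–variance trade-offs can then be computed directly, as in Flammarion and Bach (2015). Lemma 3 replaces that computation for nonlinear rules.

Lemma 3 is a Cramér–Rao type argument, using integration by parts in the manner of Stein (1981). It is related in spirit to the perturbation method of Chatterjee (2019). The conclusion also has a statistical analogue: Cai (2008) shows that coordinatewise estimators cannot adapt optimally unless they pool information across coordinates.
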